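# How Strict Can the Mediterranean Diet Be? The Optimal Error of Large Matrix Products at $k$ Bits per Row

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Mediterranean matrix multiplication stores $k$ bits for each row of an $m\times n$ matrix $A$ and each column of an $n\times p$ matrix $B$. It estimates $AB$ with mean squared Frobenius error at most $(\pi^2/4k)\|A\|_F^2\|B\|_F^2$. This article determines how far the constant $\pi^2/4\approx2.467$ can be lowered at the same storage, for separate encoders with shared randomness, when $k$, $m/k$, and $p/k$ tend to infinity. The optimal worst-case constant is $0.4428\ldots$ for $k\le0.885n$, and we obtain it in closed form for every ratio $k/n$. Thus, about 5.57 times fewer bits suffice in high dimension, and no scheme saves more. The lower bound follows from known results on Gaussian matrices. Our contribution is a construction that meets it on every pair of matrices. We also obtain the optimal constants for a fully connected layer with many more than $k$ rows, when the input is either exact or a high-dimensional vector reduced to $k$ bits.**

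***Index Terms*— Matrix multiplication, minimax error, quantization, randomized algorithms.**

## I. Introduction

Large matrix products are often limited by the cost of storing and moving their factors. It is therefore natural to compress each factor separately and to estimate the product from the two descriptions.

Eshkiki, Mora, and Xie [1] do this with the Mediterranean matrix multiplication ($M^3$). They keep the norm and $k$ random hyperplane signs of every row of $A$ and every column of $B$. Their estimate $C$ satisfies
$$\mathbf E\|C-AB\|_F^2\le\frac{\pi^2}{4k}\|A\|_F^2\|B\|_F^2. \tag{1}$$
They apply it to large square matrices with $k\ll n$, and to the compression of fully connected (FC) layers. At a given accuracy, storage is proportional to the constant in (1). This article asks how small that constant can be made.

The room for improvement comes from a mismatch in $M^3$: rows are encoded one at a time, while (1) measures the error of the whole matrix. When there are many rows, an encoder can describe their principal directions at negligible cost and distribute its bits among those directions. The difficulty is that it knows nothing about the principal directions of the other factor. We show that this ignorance costs nothing in the worst case. When $m$ and $p$ are much larger than $k$, no pair of matrices is asymptotically harder than two Gaussian matrices of the least favorable rank, which is about $1.129k$ when $n$ allows it.

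The following symbols are used throughout.

1) $A$, $B$, and $C$: Matrices of sizes $m\times n$, $n\times p$, and $m\times p$, with $C\simeq AB$.
2) $k$ and $K$: The number of bits per row of $A$ or column of $B$, and $K=2k\ln2$.
3) $u=1.25643\ldots$: The positive root of $e^u=1+2u$.
4) $\kappa=(1-e^{-u})^2/u=0.40726\ldots$
5) $\Gamma$: The distortion function of [2], at $v/(2\ln 2)$ bits per entry. It is $\Gamma(v)=1-\kappa v$ for $v\le u$ and $\Gamma(v)=2e^{-v}-e^{-2v}$ for $v\ge u$.
6) $\Psi(v)=\max_{w\ge v}w\Gamma(w)$ and $\Psi_1(v)=\max_{w\ge v}we^{-w}$.
7) $t_+=\max(t,0)$ and $\ln_+t=\ln\max(t,1)$. These act on symmetric matrices through their eigenvalues.
8) $\preceq$ and $\|\cdot\|$: The semidefinite order, and the Euclidean or operator norm.

## II. Related Work

### A. Approximate Matrix Multiplication

Random linear sketches with $N$ columns give squared error $O(1/N)\|A\|_F^2\|B\|_F^2$ [3], [4]. The $M^3$ algorithm reaches this order with single bits, using the angle estimator of [5] and [6].

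The closest work is that of Ordentlich and Polyanskiy [2]. They determined the optimal error for independent Gaussian matrices, which is governed by $\Gamma$. They also found that at low rates both encoders should discard the same coordinates.

For arbitrary matrices, they give two column-by-column schemes. The bound for the first contains a term proportional to $\|AB\|_F^2$, up to centering, and this term does not vanish in the worst case. At $R=k/n$ bits per entry, the second has error at most
$$\left(\frac{2\cdot2^{2R}-1}{(2^{2R}-1)^2}+o(1)\right)\frac{\|A\|_F^2\|B\|_F^2}{n}. \tag{2}$$
This is also the worst-case guarantee in their 2026 account [7]. Its ratio to the Gaussian lower bound tends to one only as $R\to\infty$. For $m,p\gg k$, we close the gap at every rate.

### B. Compression of Vectors and Weights

Hadar *et al.* [8] proved that the optimal squared error for estimating one correlation from $k$ communicated bits is $(1+o(1))/K$. The bound is attained by an estimator from [9]. We use both results in Section IV. Saha *et al.* [10] compress matrices by low-rank, low-precision factorizations. Harbuzova *et al.* [11] study weight quantization when the encoder knows the covariance of the inputs, which ours does not.

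Several ingredients below are classical: transform coding and reverse water-filling [12], and random spherical codebooks, which show that Gaussian sources are the hardest to compress [13]. Subtracting a threshold from a Gram spectrum is also the basic step of Frequent Directions [14]. Discarding common directions is the idea of [2], and coordinating choices through shared randomness is familiar from sampling [15]. What is needed here, in addition, is to coordinate two unknown subspaces and to control the error for all pairs of Gram matrices, which need not commute.

## III. Optimal Encoding of Two Matrices

A *scheme* consists of two encoders and a decoder that share random variables independent of the inputs. One encoder maps $A$ to $km$ bits, the other maps $B$ to $kp$ bits, and the decoder returns $C$. We normalize $\|A\|_F=\|B\|_F=1$. This amounts to storing two norms, where $M^3$ stores $m+p$. Define
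$$\mathcal E=\inf_{\text{schemes}}\ \sup_{A,B}\ \mathbf E\|C-AB\|_F^2.$$

*Theorem 1:* Let $k$, $m/k$, and $p/k$ tend to infinity, and let $n$ vary arbitrarily. Then
$$K\mathcal E=\Psi(K/n)+o(1). \tag{3}$$
In particular, if $k\le0.885n$, then
$$k\mathcal E\longrightarrow\frac1{8\kappa\ln2}=0.4428\ldots$$

To see the last statement, note that $w\Gamma(w)$ increases up to $w=1/(2\kappa)<u$, where it equals $1/(4\kappa)$, and then decreases. For $w\ge u$, the decrease follows by differentiating and using $e^w\ge1+2w$. The point $K/n=1/(2\kappa)$ corresponds to $k/n\approx0.8856$.

Section III-A reduces the construction to a problem about Gram matrices. Sections III-B and III-C solve that problem, and Section III-D completes the proof. All constants in $O(\cdot)$ are absolute.

### A. Coding Principles

*Random rounding* will mean rounding to one of the two adjacent points of a grid so as to preserve the mean. A grid of step $\Delta$ adds variance at most $\Delta^2/4$.

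*Lemma 2:* Let $2\le b\le m$ be an integer, and let $\lambda\in[0,1)$ be known to the decoder. Every unit vector $z\in\mathbb R^m$ can be encoded in at most
$$\lceil m/b\rceil\left[(b/2+1)\log_2\frac1{1-\lambda}+O(\log b)\right]$$
bits, so that the decoded vector satisfies $\mathbf E\hat z=\lambda z$ and $\mathbf E\|\hat z\|^2\le\lambda+(1-\lambda)/b$.

*Proof:* Draw $J=\lceil b(1-\lambda)^{-b/2}\rceil$ independent uniform unit vectors in $\mathbb R^b$. For a fixed unit vector $e$ and one such codeword $v$,
$$\Pr(1-\langle e,v\rangle^2\le t)\ge t^{b/2}/b,\qquad0\le t\le1.$$
Indeed, each of the two caps has at least the area of its base, and the unit ball of $\mathbb R^b$ has at most twice the volume of that of $\mathbb R^{b-1}$.

Let $\tau$ be the minimum of $1-\langle e,v\rangle^2$ over the codebook. Then $\Pr(J\tau^{b/2}/b>s)\le e^{-s}$, so $\mathbf E\tau^{b/2}\le b/J$. Jensen's inequality gives $\lambda':=1-\mathbf E\tau\ge\lambda$.

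Split $z$ into $\lceil m/b\rceil$ blocks of length $b$, padding with zeros. For a block $y$, choose the codeword $v$ that maximizes $|\langle y,v\rangle|$, and put $c=(\lambda/\lambda')\langle y,v\rangle$. By rotational symmetry,
$$\mathbf E[cv]=\lambda y,\qquad\mathbf Ec^2\le\lambda\|y\|^2,\qquad|c|\le\|y\|.$$
Send the index of $v$ and a random rounding of $c$ with step $\sqrt{(1-\lambda)/m}$. The total added variance is at most $(1-\lambda)/b$.

The transmitted integers have average square at most $4b/(1-\lambda)$. An integer $j$ has a prefix code of length $\log_2(1+j^2)+O(1)$, so concavity of the logarithm gives the bit count. □

Let $\Sigma$ be positive semidefinite. A *target* for $\Sigma$ is a matrix $\hat\Sigma$ with $0\preceq\hat\Sigma\preceq\Sigma$. If $\lambda_j$ are the eigenvalues of $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$ on the range of $\Sigma$, put
$$\operatorname{cost}(\hat\Sigma)=\sum_j\ln\frac1{1-\lambda_j}.$$
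The next lemma realizes any target of finite cost. The matrix $H$ will be the identity until Section IV.

*Lemma 3:* Let $A$ have $m$ rows and at most $N$ columns, with $\|A\|_F^2\le2$. Let $\hat\Sigma$ be a target of finite cost for $\Sigma=A^\top A$, let $0\preceq H\preceq I$, and let $2\le b\le m$. Then $A$ can be encoded in
$$(m+b)\left[\Big(1+\frac2b\Big)\frac{\operatorname{cost}(\hat\Sigma)}{2\ln2}+O\Big(\frac{N\log b}b\Big)\right]+O(N^2b) \tag{4}$$
bits, so that the decoded matrix satisfies
$$\|A^\top\mathbf E\hat A-\hat\Sigma H\|\le\frac2N,\qquad
\mathbf E\hat A^\top\hat A\preceq H\hat\Sigma H+\delta I, \tag{5}$$
where $\delta=(\|\Sigma-\hat\Sigma\|+1/N)/b$. The decoder needs no knowledge of $\Sigma$, $\hat\Sigma$, or $H$.

*Proof:* Factor $A=UT$, where $U$ has $\operatorname{rank}A$ orthonormal columns. After rotating these columns, we may assume that $\hat\Sigma=T^\top\operatorname{diag}(\lambda_j)T$.

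Round each $\lambda_j$ down to a multiple $\tilde\lambda_j$ of $1/N$ and send it. Encode column $j$ of $U$ by Lemma 2 with parameter $\tilde\lambda_j$, independently for each $j$. Independence and orthogonality give
$$U^\top\mathbf E\hat U=\operatorname{diag}(\tilde\lambda_j),\qquad
\mathbf E\hat U^\top\hat U\preceq\operatorname{diag}\big(\lambda_j+(1-\lambda_j)/b\big).$$

Next, randomly round the entries of $TH$, independently and with step $1/(Nb)$, to obtain $\tilde T$. This produces at most $N^2$ integers whose absolute values sum to $O(N^2b)$. They can be sent in unary, which proves (4).

Set $\hat A=\hat U\tilde T$. Then $A^\top\mathbf E\hat A=T^\top\operatorname{diag}(\tilde\lambda_j)TH$, which is within $\|\Sigma\|/N$ of $\hat\Sigma H$. Without the last rounding, the second moment would be at most $H(\hat\Sigma+(\Sigma-\hat\Sigma)/b)H$. The rounding adds a diagonal matrix with entries at most $1/(4Nb^2)$. This proves (5). □

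Suppose that $A$ and $B^\top$ are encoded independently in this way, with $H=I$ and $\Sigma'=BB^\top$. Expanding the square gives
$$\mathbf E\|AB-\hat A\hat B\|_F^2=\operatorname{tr}(\Sigma\Sigma')-2\operatorname{tr}\big(A^\top\mathbf E[\hat A]\,\mathbf E[\hat B]B^\top\big)+\operatorname{tr}\big(\mathbf E[\hat A^\top\hat A]\,\mathbf E[\hat B\hat B^\top]\big).$$
If $\delta=O(1/N)$ for both matrices, then (5) yields
$$\mathbf E\|AB-\hat A\hat B\|_F^2\le D+O(1/N),\qquad
D:=\operatorname{tr}(\Sigma\Sigma')-\operatorname{tr}(\hat\Sigma\hat\Sigma')\ge0. \tag{6}$$
Each encoder must therefore choose a target of cost about $K$, without seeing the other Gram matrix, so that $D$ is small.

### B. Basic Rule

Reverse water-filling chooses $\theta>0$ with $\operatorname{tr}\ln_+(\Sigma/\theta)=K$ and sets $\hat\Sigma=(\Sigma-\theta I)_+$. Its cost is exactly $K$.

*Lemma 4:* For nonzero $n\times n$ positive semidefinite matrices, this rule satisfies
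$$\|\Sigma-\hat\Sigma\|\le\theta\le\frac{\Psi_1(K/n)}K\operatorname{tr}\Sigma.$$
If $K/n\ge u$ and both encoders use it, then $D\le K^{-1}\Psi(K/n)\operatorname{tr}\Sigma\operatorname{tr}\Sigma'$.

*Proof:* By homogeneity, take both traces equal to one. Put $t=\operatorname{tr}\hat\Sigma$ and $v=-\ln(1-t)$. Let $r$ eigenvalues of $\Sigma$ exceed $\theta$. The number $s=(1-t)/\theta=\operatorname{tr}\min(\Sigma/\theta,I)$ lies in $[r,n]$. By concavity of the logarithm,
$$K\le r\ln\Big(1+\frac t{r\theta}\Big)\le s\ln\Big(1+\frac t{s\theta}\Big)=sv.$$
Hence $v\ge K/n$ and $\theta=e^{-v}/s\le ve^{-v}/K$, which proves the first claim.

For the second, assume by symmetry that $\theta\ge\theta'$. Then
$$D=\operatorname{tr}\big((\Sigma-\hat\Sigma)\Sigma'\big)+\operatorname{tr}\big(\hat\Sigma(\Sigma'-\hat\Sigma')\big)\le\theta(1+t)\le\frac{v(2e^{-v}-e^{-2v})}K.$$
Since $v\ge K/n\ge u$, the numerator is at most $\Psi(K/n)$. □

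Maximizing the last display over all $v$ gives about $0.44294/k$, and equal flat spectra approach this value. Water-filling thus provides nearly all of the gain, but it misses the constant $0.44280$ of Theorem 1.

### C. Refined Rule

At low rates, each encoder will also discard a small random subspace of the directions it would have coded. The following lemma coordinates the two subspaces without communication.

Let $G$ be a shared $n\times n$ standard Gaussian matrix, and fix $0\le\eta\le0.023$. For an orthogonal projection $P$ of rank $r$, let $\Pi(P)$ be the projection onto the span of the first $d=\lfloor\eta r\rfloor$ columns of $PG$. This span is a uniformly random $d$-dimensional subspace of the range of $P$. In particular, $\mathbf E\Pi(P)=(d/r)P$ when $r>0$.

*Lemma 5:* For all orthogonal projections $P$ and $P'$,
$$\mathbf E\|\Pi(P)-\Pi(P')\|_F^2\le3.1\,\eta\,\|P-P'\|_F^2+1.$$

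*Proof:* Write $\Pi$ and $\Pi'$ for the two random projections, and assume $r\le r'$. We have
$$\|\Pi-\Pi'\|_F^2=d'-d+2\|(I-\Pi')\Pi\|_F^2,$$
and $d'-d\le\eta(r'-r)+1\le\eta\|P-P'\|_F^2+1$. This settles the case $d=0$.

Otherwise, let $G_d$ consist of the first $d$ columns of $G$, and put $V=G_d^\top PG_d$. The columns of $PG_dV^{-1/2}$ are an orthonormal basis of the range of $\Pi$. Since $(I-\Pi')P'G_d=0$,
$$\|(I-\Pi')\Pi\|_F^2\le\|(P-P')G_dV^{-1/2}\|_F^2.$$
The matrices $PG_d$ and $(I-P)G_d$ are independent, and the inverse Wishart mean is $\mathbf EV^{-1}=I/(r-d-1)$. Therefore,
$$\mathbf E\,G_dV^{-1}G_d^\top=\frac drP+\frac d{r-d-1}(I-P)\preceq\frac\eta{1-2\eta}I\preceq1.05\,\eta I.$$
Combining these estimates proves the lemma. □

We now define the rule for $K/n<u$. Put
$$\mu=2u\approx2.51286,\qquad\alpha_0=1+\mu=e^u,\qquad\lambda_0=\mu/\alpha_0\approx0.71533,$$
$$\eta_0=1-\frac1{2\lambda_0^2}\approx0.02286,\qquad\eta=\min\Big(\eta_0,\ 1-\frac K{un}\Big).$$

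For a level $\theta>0$, write $X=\Sigma/\theta$ and $F=((X-I)_+/\mu)^{1/2}$. Fix an orthonormal eigenbasis of $X$. An eigenvector with eigenvalue $\alpha$ for $X$ has eigenvalue $x=\sqrt{(\alpha-1)_+/\mu}$ for $F$. Give it the *mark* $i=1$ if $0<x<2$, and $i=0$ if $x=0$ or $x>2$. Either mark is allowed when $x=2$. Its *charge* is
$$\ell(\alpha)=(1-\eta i)\ln_+\alpha,$$
where the dependence on the mark is left implicit.

Choose $\theta$ and the marks so that the total charge lies in $[K,K+1]$. This is possible because, as $\theta$ decreases, the total rises from zero to infinity. It is continuous except when a mark changes at $x=2$, and changing one mark at a time gives jumps smaller than one.

Let $P$ project onto the eigenvectors with mark 1, let $\Pi=\Pi(P)$, and set
$$\hat\Sigma=\theta\mu\,F(I-\Pi)F. \tag{7}$$
This is a target for $\Sigma$. Since $\ell(\alpha)\le\alpha/e$, we also have
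$$\operatorname{tr}X\ge eK. \tag{8}$$

The analysis of (7) rests on one scalar inequality. For two marked eigenvalues $(\alpha,x,i)$ and $(\beta,y,j)$, define
$$\begin{aligned}
f(x)&=x^2-\tfrac12-4(x-1)^2,\\
g&=(i+j)x^2y^2-if(x)-jf(y)+5|i-j|,\\
h(\alpha,\beta)&=\alpha\beta-\mu^2x^2y^2+\eta\mu^2g.
\end{aligned}$$
Also put
$$h_0=\alpha_0^2-(1-\eta)\mu^2,\qquad\zeta=(1-\eta)\mu^2-h_0,\qquad\nu_\pm=(1-\eta)\mu\pm0.06h_0,$$
$$L_\pm(\alpha)=(1\pm0.06)\frac{h_0}{\alpha_0}\alpha-\frac{\nu_\pm}{1-\eta}\ell(\alpha).$$
Note that $\zeta=2\mu^2(\eta_0-\eta)\ge0$.

*Lemma 6:* For $0\le\eta\le\eta_0$, all $\alpha,\beta\ge0$, and all allowed marks,
$$h(\alpha,\beta)\le L_+(\alpha)+L_-(\beta)+\zeta. \tag{9}$$

*Proof:* Throughout this range of $\eta$,
$$\eta\mu^2<0.145,\qquad6.025<h_0<6.171,\qquad\nu_\pm>2.08.$$
Both sides of (9) are affine in $\alpha$ on $[0,1]$, and likewise in $\beta$. It suffices to consider $\alpha,\beta\in\{0\}\cup[1,\infty)$.

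*One eigenvalue is zero.* If both are zero, (9) says $0\le\zeta$. If exactly one is zero, then $h\le9.5\,\eta\mu^2<1.38$, because $f\ge-4.5$ on $[0,2]$. For $t\ge1$,
$$L_+(t)\ge1.81t-2.90\ln t,\qquad L_-(t)\ge1.61t-2.16\ln t.$$
The minimum of $ct-\nu\ln t$ is $\nu(1-\ln(\nu/c))$, which exceeds $1.5$ in both cases. Thus (9) holds.

*Both eigenvalues are at least one.* Now $\alpha\beta-\mu^2x^2y^2=\alpha+\beta-1$. Moreover, $g\le g_1(x)+g_1(y)$, where
$$g_1(x)=\begin{cases}x^4-f(x),&\text{mark }1,\\5,&x=0,\\4x^2-7,&\text{mark }0\text{ and }x\ge2.\end{cases}$$
For two marks equal to 1, this is $2x^2y^2\le x^4+y^4$. For $i=1$, $j=0$, and $y\ge2$, it follows from
$$x^2y^2-x^4=x^2(y^2-4)+x^2(4-x^2)\le4y^2-12.$$
The other cases are symmetric or immediate.

Since $L_+(\alpha_0)+L_-(\alpha_0)=h_0-\zeta$, it remains to prove, for both signs, that
$$\alpha-\tfrac12+\eta\mu^2g_1(x)\le L_\pm(\alpha)-L_\pm(\alpha_0)+\tfrac12h_0. \tag{10}$$
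Put $q=x^2-1$ and $\psi(z)=z-\ln(1+z)$. We have the identities
$$\alpha=\alpha_0(1+\lambda_0q),\qquad h_0=2\alpha_0-1+\eta\mu^2,\qquad\lambda_0\big((1\pm0.06)h_0-\nu_\pm\big)=\mu+\eta\mu^2.$$
They turn (10) into
$$\eta\mu^2\big(g_1(x)-\tfrac12-q\big)\le\nu_\pm\left[\psi(\lambda_0q)-\frac{(1-i)\eta}{1-\eta}\ln\alpha\right]. \tag{11}$$
There are three cases.

1) If $x=0$, the left side is less than $0.80$. The bracket equals $u-\lambda_0>0.54$, so the right side exceeds $1.12$.

2) If $i=0$ and $x\ge2$, then $q\ge3$, and the left side is at most $0.145(3q-3.5)$. This bound is below $0.80$ at $q=3$ and has slope $0.435$. The bracket exceeds $0.94$ at $q=3$. Its derivative is $\lambda_0(\lambda_0q-\eta/(1-\eta))/(1+\lambda_0q)$, which exceeds $0.48$ for $q\ge3$.

3) If $i=1$, the left side equals $\eta\mu^2q^2(1+4/(1+x)^2)$. Since $14\times0.145<2.08$, it is enough to prove
$$q^2\big(1+4/(1+x)^2\big)\le14\,\psi(\lambda_0q),\qquad0\le x\le2. \tag{12}$$

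To prove (12), note that $\psi(z)\ge3z^2/(6+4z)$ for $z>-1$. Indeed, the difference vanishes at zero and has derivative $4z^3/((1+z)(6+4z)^2)$.

Next, $6+4\lambda_0q\le Q(x):=3.14+2.87x^2$. The ratio $Q(x)/(1+x)^2$ is a convex function of $x/(1+x)$, so on any interval it is largest at an endpoint. Consequently, $Q(x)(1+4/(1+x)^2)$ is at most $6.01+4(3.14)$ on $[0,1]$ and at most $14.62+4(1.625)$ on $[1,2]$. Both values are below $21.2$, whereas $42\lambda_0^2>21.4$. This proves (12) and the lemma. □

*Lemma 7:* Let $K\ge1$. Use water-filling if $K/n\ge u$, and use (7) otherwise. For all nonzero $n\times n$ positive semidefinite matrices $\Sigma$ and $\Sigma'$, the following hold.

1) $\|\Sigma-\hat\Sigma\|\le5\operatorname{tr}\Sigma/K$.
2) $\Pr(\operatorname{cost}(\hat\Sigma)>K+4+t)=O(t^{-2})$ for $t>0$.
3) $\mathbf ED\le K^{-1}\big(\Psi(K/n)+O(1/K)\big)\operatorname{tr}\Sigma\operatorname{tr}\Sigma'$.

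*Proof:* Lemma 4 covers water-filling, so consider (7).

*Part 1.* We have $\Sigma-\hat\Sigma=\theta(\min(X,I)+\mu F\Pi F)$. Its norm is at most $\theta(1+4\mu)$, and (8) gives the claim.

*Part 2.* Let the columns of $U$ be an orthonormal basis of the range of $\Pi$. Then $\det(I+\mu F\Pi F)=\det(U^\top XU)$. Jensen's inequality, applied in an eigenbasis of $U^\top XU$, gives
$$\operatorname{cost}(\hat\Sigma)=\operatorname{tr}\ln_+X-\ln\det(U^\top XU)\le\operatorname{tr}\ln_+X-\operatorname{tr}(\Pi\ln_+X).$$
On the range of $P$, the matrix $M=\ln_+X$ has norm less than three. The mean of the right side is therefore at most the total charge plus three, hence at most $K+4$. For $d\ge1$, the standard variance formula for a uniform rank-$d$ projection of $\mathbb R^r$ gives
$$\operatorname{Var}\operatorname{tr}(\Pi M)=\frac{2d(r-d)}{r(r-1)(r+2)}\Big(\operatorname{tr}M^2-\frac{(\operatorname{tr}M)^2}r\Big)=O(1).$$
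For $d=0$ the variance is zero. Chebyshev's inequality proves the claim.

*Part 3.* Use primes for the second encoder, and put $\Delta=\Pi-\Pi'$. Expanding (7),
$$\frac D{\theta\theta'}=\operatorname{tr}(XX')-\mu^2\operatorname{tr}(F^2F'^2)+\mu^2\Big[\operatorname{tr}(F\Pi FF'^2)+\operatorname{tr}(F^2F'\Pi'F')-\|\Pi FF'\Pi'\|_F^2\Big]. \tag{13}$$
The last term is the gain from discarding similar subspaces. From $\|\Pi FF'\Pi'-\Pi\Pi'\|_F^2\ge0$, we get
$$\|\Pi FF'\Pi'\|_F^2\ge\operatorname{tr}(\Pi F^2)+\operatorname{tr}(\Pi'F'^2)-\|F\Pi-F'\Pi'\|_F^2-\|\Pi\Pi'\|_F^2.$$
Here $\|\Pi\Pi'\|_F^2=(\operatorname{tr}\Pi+\operatorname{tr}\Pi'-\|\Delta\|_F^2)/2$. Also, by the Cauchy–Schwarz inequality,
$$\|F\Pi-F'\Pi'\|_F^2\le2\|\Delta\|_F^2+4\|(F-I)\Pi\|_F^2+4\|(F'-I)\Pi'\|_F^2.$$
Thus,
$$\|\Pi FF'\Pi'\|_F^2\ge\operatorname{tr}(\Pi f(F))+\operatorname{tr}(\Pi'f(F'))-\tfrac32\|\Delta\|_F^2.$$
The function $f$ is bounded on $[0,2]$, and $|d-\eta r|<1$. Taking expectations and applying Lemma 5 therefore gives
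$$\mathbf E\|\Pi FF'\Pi'\|_F^2\ge\eta\Big[\operatorname{tr}(Pf(F))+\operatorname{tr}(P'f(F'))-5\|P-P'\|_F^2\Big]-O(1). \tag{14}$$

Let $(e_s)$ and $(e'_t)$ be the two eigenbases, with eigenvalues $\alpha_s,\beta_t$ and marks $i_s,j_t$. The weights $w_{st}=\langle e_s,e'_t\rangle^2$ have all row and column sums equal to one, and $\|P-P'\|_F^2=\sum w_{st}|i_s-j_t|$. Substitute (14), $\mathbf E\Pi\preceq\eta P$, and $\mathbf E\Pi'\preceq\eta P'$ into (13). We obtain
$$\frac{\mathbf ED}{\theta\theta'}\le\sum_{s,t}w_{st}h(\alpha_s,\beta_t)+O(1).$$
Both total charges are at least $K$, so Lemma 6 yields
$$\frac{\mathbf ED}{\theta\theta'}\le\frac{h_0}{\alpha_0}\big(1.06\operatorname{tr}X+0.94\operatorname{tr}X'\big)-2\mu K+\zeta n+O(1). \tag{15}$$

Put $r_0=K/((1-\eta)u)$. By the choice of $\eta$, either $\zeta=0$ or $r_0=n$. Also, $2\mu K=(h_0+\zeta)r_0$. With $a=\operatorname{tr}X/(\alpha_0r_0)$ and $a'=\operatorname{tr}X'/(\alpha_0r_0)$, the right side of (15) is therefore
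$$h_0r_0(1.06a+0.94a'-1)+O(1).$$
Since $D$ is symmetric in the two matrices, we may assume $a\le a'$. By (8), $a\ge e(1-\eta_0)u/\alpha_0>0.94$. Hence
$$aa'-(1.06a+0.94a'-1)=(a-1)^2+(a'-a)(a-0.94)\ge0.$$
Dividing (15) by $\operatorname{tr}X\operatorname{tr}X'$ and using (8) again, we find
$$\frac{\mathbf ED}{\operatorname{tr}\Sigma\operatorname{tr}\Sigma'}\le\frac{h_0}{\alpha_0^2r_0}+O(K^{-2}).$$
Finally, $K/r_0=\max(K/n,1/(2\kappa))$ and $h_0/\alpha_0^2=1-\kappa K/r_0=\Gamma(K/r_0)$. The main term is thus $\Psi(K/n)/K$. □

### D. Algorithm and Matching Bounds

Choose an integer $b\to\infty$ so slowly that $kb^2=o(\min(m,p))$. Put $N=\lceil k\sqrt b\,\rceil$ and $K'=(1-\epsilon)K$, where
$$\epsilon=c_0\left(\frac{\log b}{\sqrt b}+\frac{kb^2}{\min(m,p)}+K^{-1/3}\right)\longrightarrow0$$
and $c_0$ is a sufficiently large absolute constant.

**Algorithm 1** Product Approximation With $k$ Bits per Row and Column

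1. If $n>N$, draw a shared $n\times N$ matrix $S$ with independent uniform entries $\pm N^{-1/2}$. Otherwise take $S=I$. Set $A_1=AS$ and $B_1=S^\top B$.
2. Choose targets for $A_1^\top A_1$ and $B_1B_1^\top$ by Lemma 7, with budget $K'$ and the same matrix $G$. A zero matrix receives target zero.
3. An encoder sends a failure flag if its Gram matrix has trace above two, or if its target has cost above $K'+4+K^{2/3}$.
4. Otherwise, encode $A_1$ and $B_1^\top$ by Lemma 3, with $H=I$ and independent randomness.
5. Return $C=0$ if there is a failure flag, and $C=\hat A_1\hat B_1$ otherwise.

*Proof of the upper bound in Theorem 1:* By (4) and the choice of $\epsilon$, the messages and flags fit in $km$ and $kp$ bits.

The usual second-moment calculation for random signs gives
$$\mathbf E\|AB-A_1B_1\|_F^2\le2/N. \tag{16}$$
It also shows that $\|A_1\|_F^2$ and $\|B_1\|_F^2$ each have mean one and variance at most $2/N$. Their product therefore has mean at most $1+2/N$.

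By Chebyshev's inequality and part 2 of Lemma 7, failure has probability $O(1/N+K^{-4/3})=o(1/K)$. On failure, the squared error is $\|AB\|_F^2\le1$.

Without failure, part 1 gives $\delta=O(1/(kb))$, so (6) applies conditionally on $S$ and $G$. Since $D\ge0$, part 3 gives
$$\mathbf E\big[\mathbf 1_{\text{no failure}}\|A_1B_1-C\|_F^2\big]\le\frac{\Psi(K'/\min(n,N))+o(1)}{K'}.$$
The function $\Psi$ is continuous, constant near zero, and tends to zero at infinity. As $K/N\to0$ and $K'/K\to1$, the right side is $(\Psi(K/n)+o(1))/K$. The triangle inequality in $L^2$ and (16) complete the proof. □

For the lower bound we use [2, Th. 2], which reads as follows in our notation. Let $A_0$ and $B_0$ be independent standard Gaussian matrices of sizes $m\times r$ and $r\times p$. If they are encoded separately with $k/r$ bits per entry, then every estimate $C_0$ satisfies
$$\mathbf E\|A_0B_0-C_0\|_F^2\ge rmp\,\Gamma(K/r). \tag{17}$$
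If the decoder receives $B_0$ exactly, the same holds with $e^{-K/r}$ in place of $\Gamma(K/r)$. Both statements extend to shared randomness by conditioning on it.

*Proof of the lower bound in Theorem 1:* There is nothing to prove if $K/n\to\infty$. Passing to a subsequence, we may therefore assume that $K/n$ is bounded. Set $r=\min(n,\lfloor2\kappa K\rfloor)$, which tends to infinity.

Normalize $A_0$ and $B_0$, and pad them with zeros to obtain admissible inputs $A$ and $B$. Given any scheme, put $C_0=r\sqrt{mp}\,C$. The ratio $\|A_0\|_F\|B_0\|_F/(r\sqrt{mp})$ tends to one in $L^2$ and is independent of $(A,B)$. Moreover, $\mathbf E\|AB\|_F^2=1/r$. By (17) and the triangle inequality,
$$\big(\mathbf E\|AB-C\|_F^2\big)^{1/2}\ge\frac{\sqrt{\Gamma(K/r)}-o(1)}{\sqrt r}.$$
Since $(K/r)\Gamma(K/r)=\Psi(K/n)+o(1)$, this proves (3). □

If $b$ is instead a large fixed number, the same proof gives a limiting constant arbitrarily close to the optimum. Each codebook then has polynomial size, at most $bN^{b/2}+1$, because $1-\tilde\lambda_j\ge1/N$.

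## IV. Compressing FC Layers

During inference, an FC layer multiplies an $m\times n$ weight matrix $W$ by a single input $\xi$. Theorem 1 does not cover this case, since $p=1$. We again normalize $\|W\|_F=\|\xi\|=1$ and encode $W$ in $km$ bits.

Let $\mathcal E_{\rm exact}$ be the minimax mean squared error for $W\xi$ when the decoder receives $\xi$ exactly. Let $\mathcal E_{\rm bits}$ be the corresponding error when $\xi$ is separately encoded in $k$ bits. The latter is the budget of the inference pipeline in [1].

*Theorem 8:* Let $k$ and $m/k$ tend to infinity.

1) For arbitrary $n$, we have $K\mathcal E_{\rm exact}=\Psi_1(K/n)+o(1)$. In particular, if $n\ge K$, then $k\mathcal E_{\rm exact}\to1/(2e\ln2)\approx0.2654$.
2) If also $n/k\to\infty$, then $k\mathcal E_{\rm bits}\to1/(2\ln2)\approx0.7213$.

*Proof:* For both upper bounds, use the parameters of Section III-D with $m$ in place of $\min(m,p)$. Put $W_1=WS$ and $\xi_1=S^\top\xi$. Apply water-filling with budget $K'$ to $\Sigma=W_1^\top W_1$. As before, sketching and the event $\operatorname{tr}\Sigma>2$ change the error by $o(1/K)$.

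*Part 1.* Lemma 3 with $H=I$ gives
$$\mathbf E(W_1-\hat W_1)^\top(W_1-\hat W_1)\preceq\big(\theta+O(1/N)\big)I.$$
Return $\hat W_1\xi_1$. Lemma 4 gives the upper bound. The lower bound follows as in Theorem 1, from the second form of (17) with $r=\min(n,\lfloor K\rfloor)$.

*Part 2, upper bound.* We may replace $\xi_1$ by a unit vector in its direction, because $\mathbf E(\|\xi_1\|-1)^2\le2/N$.

Following [9], draw $2^k$ shared standard Gaussian vectors and send the index of the one with the largest inner product with $\xi_1$. Let $\hat\xi$ be that vector divided by the expected maximum of $2^k$ standard normal variables. This maximum has mean $(1+o(1))\sqrt K$ and variance at most one. The components orthogonal to $\xi_1$ remain independent standard normal variables. Hence
$$\mathbf E\hat\xi=\xi_1,\qquad\operatorname{Cov}(\hat\xi)\preceq\frac{1+o(1)}KI.$$

Write the eigenvalues of $\Sigma$ above $\theta$ as $\theta(1+z_s^2)$, with $z_s>0$. Then $K'=\sum_s\ln(1+z_s^2)$. Let $H$ have eigenvalue $(1-1/z_s)_+$ on the corresponding eigenvectors, and zero on the others. Then $\Sigma-2\hat\Sigma H+H\hat\Sigma H\preceq2\theta I$. Since $N\delta=O(b^{-1/2})$, Lemma 3 gives
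$$\mathbf E\|(W_1-\hat W_1)\xi_1\|^2\le2\theta+O(1/N),\qquad
\mathbf E\|\hat W_1\|_F^2\le\theta\sum_s(z_s-1)_+^2+o(1).$$
Encode $W_1$ and $\xi_1$ with independent randomness. Conditionally on $S$, we obtain
$$K'\,\mathbf E\|W_1\xi_1-\hat W_1\hat\xi\|^2\le\theta\sum_s\big[2\ln(1+z_s^2)+(z_s-1)_+^2\big]+o(1).$$
As $\ln(1+z^2)\le z$ for $z\ge0$, each bracket is at most $1+z_s^2$. The right side is thus at most $\operatorname{tr}\Sigma+o(1)$. Averaging over $S$ gives $K\mathcal E_{\rm bits}\le1+o(1)$.

*Part 2, lower bound.* We use [8, Th. 2]. Suppose that two parties hold the two halves of any number of independent pairs of $\rho$-correlated standard normal variables. If they exchange $k$ bits, then their worst-case mean squared error for $\rho$ is at least $(1-o(1))/K$, even with shared randomness.

Give the parties $n$ samples each. The first takes its normalized sample vector as $\xi$ and sends its $k$-bit code. The second uses its normalized sample vector as the only nonzero row of $W$, and runs the weight encoder and the decoder itself.

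This estimates the cosine of the angle between the sample vectors with at most the worst-case error of the scheme. That cosine differs from $\rho$ by $O(1/n)=o(1/K)$ in mean square, uniformly in $\rho$. Therefore $K\mathcal E_{\rm bits}\ge1-o(1)$. □

The last argument remains valid when the decoder knows $W$ exactly. Under the hypotheses of part 2, once the input has been reduced to $k$ bits, reducing the weights to $k$ bits per row therefore costs nothing in the leading worst-case error.

## V. Results

Table I compares the limiting guarantees for matrix products. Its entries are values of proved bounds, not measurements.

**TABLE I.** Constant $c$ in $\mathbf E\|C-AB\|_F^2\le(c+o(1))\|A\|_F^2\|B\|_F^2/k$, for $m,p\gg k\gg1$

| Budget | $M^3$ bound (1) | Bound (2) from [2] | Optimum (Theorem 1) |
|---|---|---|---|
| $k\ll n$ | 2.467 | at best 1.771, after sketching | 0.4428 |
| $k=n$ | 2.467 | $7/9$ | $7/16$ |
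| $k=2n$ | 2.467 | 0.276 | 0.242 |

For the first row, we apply (2) after a sketch to $k/R$ dimensions, and add the error $R/k$ that the sketch makes on orthogonal vectors. The total is $R/((1-2^{-2R})^2k)$. Its minimum over $R$ is $1/(\kappa K)$, exactly four times the optimum.

For $k\ll n$, the bound (1) is about $5.57$ times the optimum for large products. For a wide FC layer with one $k$-bit input, it is about $3.42$ times the optimum. Both factors translate directly into storage at a fixed error.

## VI. Conclusion

This article has determined the best constant in the mean-square guarantee of the Mediterranean matrix multiplication, for large $k$ and for matrices with many more than $k$ rows and columns. Gaussian matrices of the least favorable rank are the hardest inputs, and one pair of encoders matches their error on all matrices. The same approach gives the optimal constants for wide FC layers.

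These gains have a price. Our estimates are biased, their guarantee concerns the whole product rather than each entry, and decoding uses real arithmetic instead of XOR and POPCOUNT. We have not determined the optimum when $m$ and $p$ are comparable to $k$, or how much of the gain is available to a purely bitwise decoder.
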